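\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eid}{\mathbb{E}_{\mathrm{ID}}}
\newcommand{\Eood}{\mathbb{E}_{\star}}
\newcommand{\oP}{o_{\mathbb{P}}(1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bl}{\boldsymbol{\ell}}

\title{In-context learning after specialisation:\\ an exact trade-off in the random topic model}
\author{Claude}
\date{Autonomous unpublished manuscript}

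\begin{document}
\maketitle

\begin{abstract}
A sequence model trained on finitely many tasks often learns in context first, then loses this ability as it specialises.
We determine what it costs to keep both abilities.
The setting is the random topic model under the autoregressive cross-entropy, with a large vocabulary $K$, document length proportional to $K$, and polynomially many topics $D\gg K$.
The learners are linear readouts of arbitrary bounded features.
The features are either fixed, as in the lazy limit of a transformer with an untied output layer, or learned using $o(D)$ bits with bounded mean-square logits.
Measured by the squared norm of the readout, in-context learning costs $K^2$, specialisation costs $DK$, and the two together cost $DK^2$.
Between the last two scales, every specialised model is asymptotically no better than the uniform guess on new topics, and we compute the optimal trade-off exactly.
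One fixed kernel attains all these bounds, while $O(D\log D)$ bits of learned features remove the trade-off.
Averaged online gradient descent with this kernel and a vanishing step size passes through the same regimes.
If a small constant fraction of the training documents have new topics, in-context learning appears, nearly vanishes, and then returns.
\end{abstract}

\begin{table}[h!]
\centering
\begin{tabular}{clll}
\toprule
Regime & Budget $B$ & What can be achieved & Optimal value $V(\lambda)$ of $\Gamma-\lambda\Delta$\\
\midrule
1 & $B\ll K^2$ & uniform prediction & $-\lambda\Delta_0$\\
2 & $K^2\ll B\ll DK$ & in-context learning & $G-\lambda(\Delta_0-G)$\\
3 & $DK\ll B\ll DK^2$ & one ability at the expense of the other & $\Phi(\lambda)$\\
4 & $B\gg DK^2$ & both abilities & $G$\\
\bottomrule
\end{tabular}
\caption{\textbf{The four regimes of Theorem~\ref{thm:main}.}
$\Gamma$ is the gain over the uniform predictor on new topics, $\Delta$ is the excess loss on the training topics, and $B$ bounds the squared norm of the readout.
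The constants $\Delta_0$, $G$ and the function $\Phi$ are given in \eqref{eq:constants} and \eqref{eq:Phi}.}
\label{tab:main}
\end{table}

\section{Introduction}

Transformers pretrained on a sufficiently diverse pool of tasks can solve new tasks from their prompt \citep{raventos}.
This In-Context Learning (ICL) can be transient: with further training, it fades while performance on the pool improves \citep{singh}.
\citet{cc} reproduced the phenomenon in a mixture of $D$ random unigram topics over $K$ tokens.
They associated ICL with fitting the $K^2$ parameters of a linear map of the counts, and specialisation with Bayesian estimation of the roughly $DK$ parameters of the topics.
Their transformers follow both scales, and lose their performance on new topics at the second one.

These two counts explain which solution arrives first.
They do not explain why the second should destroy the first.
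A long context reveals whether its topic is familiar, so a predictor could use its memory on familiar topics and ICL on the others.
Adding the two counts suggests that this would cost $DK+K^2$, hardly more than specialisation alone.

\paragraph{Our contribution}
We show that, for a broad class of learners, the cost is $D\times K^2$: the in-context rule has to be paid for once per topic.
Our asymptotic results take $K\to\infty$, document length $T$ proportional to $K$, and $K\ll D\le K^{O(1)}$.
Cost is the squared norm of a linear readout of bounded features.
\begin{itemize}
\item \textbf{A mechanism for forgetting.}
With fixed features, the response of the logits to sampling noise in the context is nearly the same on seen and unseen topics, unless the readout is very large.
ICL needs this response, and specialisation must remove it (Section~\ref{sec:why}).
\item \textbf{The exact trade-off.}
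We find the optimal combination of the two losses in the four regimes of Table~\ref{tab:main}.
The bounds hold for every fixed feature map and every way of training the readout, and a single kernel attains them (Section~\ref{sec:exact}).
\item \textbf{The amount of feature learning needed to keep ICL.}
The bounds survive when the features are learned using $o(1)$ bits per topic, provided the mean-square logit stays bounded.
With $O(\log D)$ bits per topic, both abilities are available at cost $O(DK)$ (Section~\ref{sec:exact}).
\item \textbf{Transience and return under gradient descent.}
For two explicit kernels and $D\gg K^2$, we prove that averaged online SGD on the next-token loss acquires and then loses ICL.
For the optimal kernel, with a small fraction of new topics in the training stream, this holds for all $D\gg K$ up to a small residual gain, and ICL returns at the scale $DK^2$ (Section~\ref{sec:sgd}).
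\end{itemize}

\subsection{Related work}

\paragraph{Competition between strategies.}
\citet{nguyen} describe transience through the kinetics of two sub-circuits, and \citet{wurgaft} through a fitted balance between loss and complexity.
\citet{schan} observed that skewed data can support in-context and in-weights learning together, and \citet{bchan} analyse a model that selects between them with a learned gate.
Our results quantify the cost of coexistence when there is no such gate, and bound the information that a gate must contain.

\paragraph{Kernel theories of transience.}
The closest work on ICL is that of \citet{turnbull}.
They explain transience in in-context linear regression using an approximate eigendecomposition of rotation-invariant kernels.
The closest rigorous work concerns diffusion models.
\citet{lv} solve kernel gradient flow for denoising, with sample size proportional to dimension, and prove that fitting the training points erases the covariance learned earlier; see also \citet{bonnaire,farghly}.
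The analyses of \citet{turnbull} and \citet{lv} follow a given family of kernels under the square loss.
We treat the cross-entropy, optimise over all feature maps and readouts, and locate the scale at which the conflict ends.

\paragraph{Lower bounds for fixed features.}
Bounding the correlation of a fixed feature map with many nearly orthogonal targets is a classical method \citep[see][]{kamath}.
\citet{lavie} give a kernel lower bound for copying heads, which is related to our first scale.
We apply the method to the difference between seen and unseen topics.
The extension to learned features uses the offset symmetrisation of \citet{liang}.

\section{Data model and learners}\label{sec:model}

\paragraph{Random topic model.}
We use the model of \citet{cc}.
The \emph{dictionary} consists of independent topics $\bp_1,\dots,\bp_D\sim\mathrm{Dir}_K(\mathbf 1)$, and a document from topic $\bp$ has $T$ i.i.d.\ tokens with law $\bp$.
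Let $t$ be uniform on $\{0,\dots,T-1\}$, let $X$ be the context formed by the first $t$ tokens, and let $C\in\mathbb N^K$ be its count vector.

We write $\Eid$ for the expectation over $(\bp,t,X)$ with $\bp$ uniform in the dictionary (In-Distribution, ID).
We write $\Eood$ when $\bp$ is a fresh draw from the prior (Out-Of-Distribution, OOD).
Both are taken at a fixed model.
An overline averages over the dictionary and any training randomness, and $\oP$ refers to the same randomness.
The OOD Bayes predictor is the add-one rule
\[
\br=\Eood[\bp\mid X]=\frac{C+\mathbf 1}{t+K}.
\]
The uniform distribution is $\bu=\mathbf 1/K$.

\paragraph{Two measures of performance.}
A model outputs logits $\ff(X)\in\mathbb R^K$ and predicts $\bs=\mathrm{softmax}(\ff)$.
With $\bl=\log(K\bs)$, define
\begin{equation}
\Delta(\ff)=\Eid\,\KL(\bp\Vert\bs),\qquad \Gamma(\ff)=\Eood\ip{\bp}{\bl}.
\end{equation}
Thus $\Delta$ is the autoregressive ID loss minus the entropy rate, and $\Gamma$ is $\log K$ minus the autoregressive OOD loss.
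A sequence of models is \emph{specialised} if $\Delta\to0$.
Since an OOD token is marginally uniform, any gain $\Gamma>0$ comes from the context.

\paragraph{Learners.}
A \emph{feature map} $\psi$ is any function from contexts to the unit ball of a Hilbert space.
We consider logits $\ff=W\psi$, where $W$ is linear and $\|W\|$ denotes its Frobenius norm.
This covers the lazy limit of a network with an untied, randomly initialised output layer, after centring its output and normalising its tangent kernel \citep{jacot,hron}.
There is no restriction on depth, attention or positional encoding.

To allow feature learning, fix a finite family $\Psi$ of feature maps before the dictionary is drawn, and put $I=\log|\Psi|$.
The learner may choose $\psi\in\Psi$ and $W$ with full knowledge of the dictionary and the prior.
Its model class is
\begin{equation}
\mathcal M=\Big\{\ff=W\psi:\ \psi\in\Psi,\quad \|W\|^2\le B,\quad \tfrac1K(\Eid+\Eood)\|\ff\|^2\le\sigma^2\Big\}.
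\end{equation}
For fixed features, $I=0$, the last condition is dropped.

\paragraph{Two networks.}
Our positive results use a fixed kernel $k(\ip{x}{x'})=\sum_{j\ge0}k_j\ip{x}{x'}^j$ with all $k_j>0$ and $\sum_jk_j=1$.
An example is the normalised tangent kernel of a ReLU perceptron with biases.
The feature map is $\psi=\bigoplus_j\sqrt{k_j}\,x^{\otimes j}$, where $x=x(X)$ is one of two unit vectors:
\begin{equation}
\text{histogram network: } x_{a,c}=\frac{\ind{C_a=c}}{\sqrt K};
\qquad
\text{pooling network: } x=\frac{(C-t\bu,\ \sqrt K)}{\sqrt{\|C-t\bu\|^2+K}}.
\end{equation}
The first gives a one-hot code to the count of each token.
The second sums centred token embeddings and a start symbol, then normalises, as uniform attention followed by a normalisation layer does.

\section{Why does specialisation erase ICL?}\label{sec:why}

On a new topic, a token that happens to be frequent in the context should receive a larger logit.
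On a known topic, the same fluctuation is noise and should be ignored.
The response to such fluctuations is $\E\ip{C-t\bp}{\ff}$, a covariance of the kind used to estimate prediction error \citep{efron}.
Comparing it on seen and unseen topics gives a bound valid at all sizes.

\begin{proposition}\label{prop:finite}
Fix $K,D,T$ and a feature map $\psi$.
There is a random variable $\zeta$, depending only on the dictionary, such that for all $W$ and all $\lambda\ge T/K$,
\begin{equation}
\Gamma(W\psi)\le\lambda\,\Delta(W\psi)+\frac{T}{2K\lambda}+\zeta\,\|W\|,
\qquad
\overline{\zeta^2}\le\frac{T(1+\log K)}{2DK^3}.
\end{equation}
\end{proposition}

\begin{proof}
Put $\bv=(C-t\bp)/K$.
The add-one rule gives $\Eood[\bv\mid X]=(C-t\br)/K=\br-\bu$.
Jensen's inequality gives $\ip{\bu}{\bl}\le0$, and $\bl-\ff$ is a multiple of $\mathbf 1$.
Hence
\begin{equation}\label{eq:margin}
\Gamma\le\Eood\ip{\bp-\bu}{\ff}=\Eood\ip{\br-\bu}{\ff}=\Eood\ip{\bv}{\ff}.
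\end{equation}

For $\lambda\ge T/K$, the vector $\bp+\bv/\lambda$ is a probability distribution, so
\[
\ip{\bp+\bv/\lambda}{\log(\bs/\bp)}\le\KL(\bp+\bv/\lambda\Vert\bp)\le\lambda^{-2}\sum_av_a^2/p_a .
\]
Given $(\bp,t)$, the last sum has mean $t(K-1)/K^2$ and $\bv$ has mean zero.
Also $\sum_av_a=0$.
Therefore $\Eid\ip{\bv}{\ff}\le\lambda\Delta+T/(2K\lambda)$.

It remains to compare the two expectations of $\ip{\bv}{\ff}$.
Under any law, and for any random vector $\bv$,
\begin{equation}\label{eq:bessel}
\|\E[\bv\otimes\psi]\|^2\le\|\E\,\bv\bv^\top\|_{\mathrm{op}}.
\end{equation}
Indeed, Cauchy--Schwarz gives $\|\E[\bv\psi_j]\|^2\le\|\E\,\bv\bv^\top\|_{\mathrm{op}}\,\E\psi_j^2$ for each coordinate $\psi_j$, and we sum over $j$.
For our choice of $\bv$, the matrix $M_{\bp}=\E[\bv\otimes\psi\mid\bp]$ thus satisfies $\|M_{\bp}\|^2\le T\max_ap_a/(2K^2)$.
The largest of $K$ uniform spacings has mean $K^{-1}\sum_{j\le K}j^{-1}\le(1+\log K)/K$.
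Take $\zeta=\|D^{-1}\sum_zM_{\bp_z}-\Eood M_{\bp}\|$ and use the independence of the topics.
\end{proof}

For $\Delta\le K/(2T)$, optimising $\lambda$ gives
\[
\Gamma\le\sqrt{2(T/K)\,\Delta}+\zeta\|W\|.
\]
When $T\propto K$, the last term is negligible up to $\|W\|^2\approx DK^2/\log K$.
This exceeds the specialisation scale by almost a factor $K$, because a topic is one direction in logit space, whereas its sampling noise is spread over $K$ directions.

\section{Exact theory of the trade-off}\label{sec:exact}

From now on,
\begin{equation}\label{eq:scaling}
K\to\infty,\qquad T/K\to\kappa\in(0,\infty),\qquad K\ll D\le K^\alpha\quad\text{for a fixed }\alpha,
\end{equation}
where $a\ll b$ means $a/b\to0$.

\paragraph{A problem about one token.}
At position $t\approx\tau K$, the pair $(Kp_a,C_a)$ converges to $(\xi,Y)$, where $\xi\sim\mathrm{Exp}(1)$ and $Y\mid\xi\sim\mathrm{Poisson}(\tau\xi)$.
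Write $\E_\tau$ for this law.
The limiting excess of the uniform predictor and the limiting gain of the add-one rule are
\begin{equation}\label{eq:constants}
\Delta_0=\E[\xi\log\xi]=1-\gamma_{\mathrm E},
\qquad
G=\frac1\kappa\int_0^\kappa\E_\tau\Big[\frac{Y+1}{1+\tau}\log\frac{Y+1}{1+\tau}\Big]d\tau>0,
\end{equation}
with $\gamma_{\mathrm E}$ Euler's constant.

Suppose that a token receives the logit $g(Y)$ on a new topic and $g(Y)+h(\xi)$ on a known one.
The best memory term is $h(\xi)=\log\xi-\log\E_\tau[e^{g(Y)}\mid\xi]$.
The resulting gain and excess are
\begin{equation}
\Gamma_\tau(g)=\E_\tau[\xi g(Y)]-\log\E_\tau e^{g(Y)},
\qquad
\Delta_\tau(g)=\E_\tau\Big[\xi\Big(\log\E_\tau[e^{g(Y)}\mid\xi]-g(Y)\Big)\Big].
\end{equation}
The excess is a Jensen gap.
The memory can correct the average effect of the in-context rule, but cannot cancel its fluctuations.
Taking suprema over bounded $g:\mathbb N\to\mathbb R$, set
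\begin{equation}\label{eq:Phi}
\Phi(\lambda)=\frac1\kappa\int_0^\kappa\sup_g\big\{\Gamma_\tau(g)-\lambda\Delta_\tau(g)\big\}\,d\tau .
\end{equation}
Our main result says that nothing beats this additive form below the scale $DK^2$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:scaling}, fix $\lambda>0$, and let $B$ lie in one of the regimes of Table~\ref{tab:main}, with corresponding value $V(\lambda)$.
\begin{enumerate}
\item[(i)] For every family of feature maps with $I=0$ or $I\sigma^2\ll D$,
\[
\sup_{\ff\in\mathcal M}\big\{\Gamma(\ff)-\lambda\Delta(\ff)\big\}\le V(\lambda)+\oP .
\]
\item[(ii)] For the histogram network, which has $I=0$, this supremum converges to $V(\lambda)$ in probability.
\item[(iii)] There is $c_\kappa>0$ such that $\Phi(\lambda)\ge c_\kappa/(1+\lambda)$. If $\lambda>\kappa$, then $\Phi(\lambda)\le\kappa/(2\lambda)$.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:transfer}--\ref{app:construct}.
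As $\lambda$ varies, the theorem gives the supporting lines of the attainable region in the $(\Delta,\Gamma)$ plane.
Letting $\lambda\to\infty$ in regime 3 shows that
\begin{equation}\label{eq:forget}
\Delta=\oP\quad\Longrightarrow\quad\Gamma\le\oP .
\end{equation}
No choice of optimiser, curriculum or replay data avoids this conclusion while the model remains in $\mathcal M$.

\paragraph{How much feature learning is enough?}
Part (i) allows substantial training of the features.
A backbone with $O(K^2)$ weights of $O(\log K)$ bits each has $I=O(K^2\log K)$.
When $D\gg K^2\log K$ and $\sigma=O(1)$, it may be trained in any way and followed by an arbitrarily wide frozen layer.
The restriction $I\ll D$ is sharp up to a logarithm.

\begin{proposition}\label{prop:gate}
Assume \eqref{eq:scaling}.
For every $\delta>0$ there is a class $\mathcal M$ with $I=O(D\log D)$, $B=O(DK)$ and $\sigma=O(1)$ that, with probability tending to one, contains a model with $\Gamma\ge G-\delta$ and $\Delta\le\delta$.
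\end{proposition}

The learned bits implement a test of whether the topic is familiar (Appendix~\ref{app:construct}).
So ICL can be acquired without feature learning, as \citet{turnbull} found for regression.
Keeping it while specialising at cost $O(DK)$, with bounded mean-square logits, takes between $\Omega(1)$ and $O(\log D)$ learned bits per topic.

\section{When does ICL return?}\label{sec:sgd}

We now relate the budget to training time.
At each step, draw a fresh document and a uniform position.
The topic is new with probability $\varepsilon$, and otherwise uniform in the dictionary.
Starting from $W_0=0$, take a gradient step on the cross-entropy of the next token:
\begin{equation}
W_{i+1}=W_i-\eta\,\big(\mathrm{softmax}(W_i\psi(X))-\mathbf e_{X_{t+1}}\big)\otimes\psi(X).
\end{equation}
After $S$ supervised tokens, we evaluate $\Gamma$ and $\Delta$ at the average $\widehat W=S^{-1}\sum_{i<S}W_i$.

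\begin{theorem}\label{thm:sgd}
Assume \eqref{eq:scaling}, let $\eta\to0$ at any rate, and put $B=\eta S$.
\begin{enumerate}
\item[(i)] Fix $\varepsilon\in(0,1)$, put $\lambda=(1-\varepsilon)/\varepsilon$, and train the histogram network.
In each regime, $\Gamma-\lambda\Delta\to V(\lambda)$ in probability.
Moreover, up to $\oP$ terms,
\[
\begin{array}{lll}
B\ll K^2: & \Gamma=0, & \Delta=\Delta_0;\\[2pt]
K^2\ll B\ll DK: & \Gamma=G, & \Delta=\Delta_0-G;\\[2pt]
DK\ll B\ll DK^2,\ \text{if }\lambda>2\kappa:\quad & \Gamma\le2\kappa/\lambda,\quad & \Delta\le2\kappa/\lambda^2;\\[2pt]
B\gg DK^2: & \Gamma=G, & \Delta=0.
\end{array}
\]
\item[(ii)] Let $\varepsilon=0$ and train either network.
If $K^2\ll B\ll D$, then $\liminf\overline\Gamma>0$, and $\overline\Gamma\to G$ for the histogram network.
If $DK\ll B\ll DK^2$, then $\Delta=\oP$ and $\Gamma\le\oP$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sgd}.
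Since $\eta$ may vanish arbitrarily slowly, the first two thresholds are the token counts $K^2$ and $DK$ of \citet{cc}, now derived for one and the same learner.
The third threshold is new.
With a small fraction $\varepsilon$ of new topics, the OOD gain reaches its Bayes value $G$ and falls to $O(\varepsilon)$ at specialisation.
It recovers only after training about $K$ times longer, although the training distribution never changes.

\section{Conclusions}

For readouts of fixed or weakly learned features, forgetting at specialisation is forced over a range of budgets of relative width $K$.
The cause is a response to sampling noise that such models share between seen and unseen topics.
Separating the two responses takes either a budget of order $DK^2$ or features that carry information about individual topics.

The theory has three limits.
It does not cover tied embeddings, built-in copy gates or unrestricted feature learning, and Proposition~\ref{prop:gate} shows that the trade-off can fail in the last case.
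It determines the plateaus, and leaves open the crossovers between them.
Finally, without new topics in training, we establish a positive OOD gain only in the window $K^2\ll B\ll D$.
Whether fully trained transformers learn a familiarity test is a natural next question.
It can be probed by measuring $\E\ip{C-t\bp}{\ff}$ on seen and unseen topics.

\subsection*{Reproducibility statement}
All results are theoretical.
Proposition~\ref{prop:finite} is proved in the main text, and the other statements are proved in the appendices.

\appendix

\section{Statistics of a single token}\label{app:single}

This appendix records the elementary limits used below.
We represent a topic as $K$ independent exponential variables divided by their sum.

\paragraph{Moments and convergence.}
The $j$-th moment of $Kp_a$ is at most $j!$, and the $j$-th factorial moment of $C_a$ is at most $j!(t/K)^j$.
The density of $Kp_a$ converges to $e^{-\xi}$ uniformly on bounded sets.
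Given $Kp_a=\xi$, the count is binomial, within total variation $t\xi^2/K^2$ of $\mathrm{Poisson}(t\xi/K)$.
It follows that
\begin{equation}\label{eq:limits}
\Eood\KL(\bp\Vert\bu)\to\Delta_0,\qquad \Eood\KL(\br\Vert\bu)\to G.
\end{equation}
By Bayes optimality and Jensen's inequality, every model satisfies
\begin{equation}\label{eq:bayes}
\Gamma\le\Eood\KL(\br\Vert\bu)\le\Eood\KL(\bp\Vert\bu)\le\log\big(K\,\Eood\|\bp\|^2\big)\le\log2 .
\end{equation}

\paragraph{Law of large numbers.}
If $t/K\to\tau$, any fixed number of the pairs $(Kp_a,C_a)$ converge to independent copies of $(\xi,Y)$, by the Poisson limit of the multinomial law.
Take a polynomially bounded, almost everywhere continuous function of one pair, and average it over a growing number of tokens.
By exchangeability its variance vanishes, so it converges in $L^2$ to its mean under $\E_\tau$.
The same holds for functions of two tokens, averaged over disjoint couples.

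\paragraph{Negligible events.}
Call an event \emph{negligible} if its probability is $O(K^{-q})$ for every $q$.
Such events survive union bounds over topics and pairs of topics, and contribute $o(1)$ to the expectation of a polynomially bounded quantity.
Call a topic \emph{typical} if $K\|\bp\|^2\le3$.
The quantity $K\|\bp\|^2$ is the empirical second moment of $K$ exponentials divided by their squared empirical mean.
The Marcinkiewicz--Zygmund moment inequality therefore shows that atypical topics are negligible.

\section{Transfer between seen and unseen topics}\label{app:transfer}

This appendix extends the last step of Proposition~\ref{prop:finite} to learned features.

\begin{lemma}\label{lem:transfer}
Let $\bv=\bv(\bp,t,X)\in\mathbb R^K$ be a fixed function such that, for all $\bp$ and $t$,
\[
\|\E[\bv\bv^\top\mid\bp,t]\|_{\mathrm{op}}\le\omega,\qquad \E[\|\bv\|^2\mid\bp,t]\le\nu/K.
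\]
Then
\[
\overline{\sup_{\ff\in\mathcal M}\frac1T\sum_{t<T}\Big|(\Eid-\Eood)[\ip{\bv}{\ff}\mid t]\Big|}
\le3\sqrt{\frac{B\omega}D}+4\sigma\sqrt{\frac{\nu I}D},
\]
where the last term is absent if $I=0$.
\end{lemma}

\begin{proof}
Fix $t$ and $\psi$.
Put $M_{\bp}=\E[\bv\otimes\psi\mid\bp,t]$ and $J_{\bp}=\ip{W}{M_{\bp}}$.
By \eqref{eq:bessel}, $\|M_{\bp}\|^2\le\omega$.
The norm of $D^{-1}\sum_zM_{\bp_z}-\Eood M_{\bp}$ thus has mean at most $\sqrt{\omega/D}$, which settles the case $I=0$.

Otherwise $I\ge\log2$.
For $\theta,\beta>0$ and either sign, let
\[
Z=\sup_W\Big\{\pm\sum_z(J_{\bp_z}-\Eood J_{\bp})-\theta\sum_z(J_{\bp_z}^2+\Eood J_{\bp}^2)-\beta\|W\|^2\Big\}.
\]
Introduce an independent dictionary $(\bp_z')$, the symmetric variables $d_z=M_{\bp_z}-M_{\bp'_z}$, and independent uniform signs $\epsilon_z$.
Jensen's inequality and $x^2+y^2\ge(x-y)^2/2$ give
\[
\overline{e^{\theta Z/2}}
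\le\E\exp\Big(\frac\theta2\sup_W\Big\{\sum_z\epsilon_z\ip{W}{d_z}-\frac\theta2\sum_z\ip{W}{d_z}^2-\beta\|W\|^2\Big\}\Big)
=\E\,e^{\epsilon^\top H\epsilon/4}.
\]
Here $H=Q(Q+2\beta/\theta)^{-1}$, where $Q$ is the Gram matrix of the $d_z$.
Its eigenvalues lie in $[0,1]$, and $\operatorname{tr}H\le2\theta D\omega/\beta$.
For a standard Gaussian vector $\gamma$,
\[
\E_\epsilon e^{\epsilon^\top H\epsilon/4}
=\E_{\gamma}\E_\epsilon e^{\ip{H^{1/2}\gamma}{\epsilon}/\sqrt2}
\le\E_\gamma e^{\gamma^\top H\gamma/4}
=\det(\mathrm{Id}-H/2)^{-1/2}\le e^{\operatorname{tr}H/2}.
\]
The maximum of $Z$ over $\psi\in\Psi$ and both signs therefore has mean at most
\[
\frac2\theta\Big(I+\log2+\frac{\theta D\omega}\beta\Big)\le\frac{4I}\theta+\frac{2D\omega}\beta .
\]
Cauchy--Schwarz gives $J_{\bp}^2\le\nu\,\E[\|\ff\|^2/K\mid\bp,t]$.
Dividing by $D$ and averaging over $t$, we bound the quantity in the lemma by
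\[
\theta\nu\sigma^2+\frac{4I}{\theta D}+\frac{\beta B}D+\frac{2\omega}\beta .
\]
Optimising $\theta$ and $\beta$ finishes the proof.
\end{proof}

\section{The upper bounds}\label{app:upper}

This appendix proves Theorem~\ref{thm:main}(i).
All error terms are uniform over $\mathcal M$.
Regime 4 follows from \eqref{eq:limits}, \eqref{eq:bayes} and $\Delta\ge0$.
In the other regimes, $|f_a|\le\sqrt B$ and $|\ell_a|\le2\sqrt B$ are polynomially bounded.
We may therefore set any test vector $\bv$ below to zero on atypical topics, at a cost $\oP$.

\subsection{Regimes 1 and 2}

Suppose $B\ll DK$.
Since $\ip{\br}{\bl}\le\KL(\br\Vert\bu)$,
\begin{equation}\label{eq:reg2}
\Delta\ge\Eid\big[\KL(\bp\Vert\bu)-\KL(\br\Vert\bu)\big]-\Eid\ip{\bp-\br}{\ff}.
\end{equation}
The first term has variance at most $(\log K)^2/D$ over dictionaries, so it tends to $\Delta_0-G$.
On typical topics,
\[
\E[\|\bp-\br\|^2\mid\bp,t]\le\|\bp-\bu\|^2+\frac{t}{(t+K)^2}\le\frac4K.
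\]
Apply Lemma~\ref{lem:transfer} with $\omega=4/K$ and $\nu=4$.
As $\Eood\ip{\bp-\br}{\ff}=0$, the last term of \eqref{eq:reg2} is $\oP$.
Hence
\begin{equation}\label{eq:sep2}
\Gamma\le G+o(1),\qquad\Delta\ge\Delta_0-G-\oP .
\end{equation}

Now suppose $B\ll K^2$.
The prior covariance of $\bp$ has operator norm at most $K^{-2}$, so \eqref{eq:bessel} gives $|\Eood\ip{\bp-\bu}{\ff}|\le\sqrt B/K\to0$.
Lemma~\ref{lem:transfer} then gives $\Eid\ip{\bp-\bu}{\ff}=\oP$.
By \eqref{eq:margin}, and by \eqref{eq:reg2} with $\bu$ in place of $\br$,
\begin{equation}\label{eq:sep1}
\Gamma\le o(1),\qquad\Delta\ge\Delta_0-\oP .
\end{equation}

\subsection{Regime 3}

Suppose $B\ll DK^2$.
Since $\Phi\ge0$, it suffices to treat models with $\Gamma-\lambda\Delta\ge0$.
By \eqref{eq:bayes}, they satisfy
\begin{equation}\label{eq:apriori}
\Gamma\ge0,\qquad\Eid\KL(\bp\Vert\bs)\le1/\lambda,\qquad\Eood\KL(\bp\Vert\bs)\le1.
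\end{equation}
We fix large $M$, a large integer $L$ and a small $\delta$.
The limits will be taken in the order $K\to\infty$, $\delta\to0$, $L\to\infty$, $M\to\infty$.

\paragraph{Step 1: extracting a count rule.}
Let $A$ be an independent uniform token, and write $\xi=Kp_A$ and $Y=C_A$ at finite $K$.
Define
\[
g_t(c)=\Eood[\ell_A\mid t,\,Y=c],
\]
with $g_t(c)=0$ for $c>t$, and abbreviate $g=g_t(Y)$.
Under $\Eood$, the law of $p_A$ given $(t,X,A)$ is $\mathrm{Beta}(Y+1,t+K-Y-1)$, which depends only on $(t,Y)$.
Thus, for any integrable $\varphi$,
\begin{equation}\label{eq:sufficiency}
\Eood[\varphi(t,\xi,Y)\,\ell_A]=\Eood[\varphi(t,\xi,Y)\,g].
\end{equation}
In particular $\Gamma=\Eood[\xi g]=\Eood[Rg]$, where $R=Kr_A$.
Jensen's inequality gives $\Eood e^g\le1$.
Using $\Gamma\ge0$ and $2Rg_+\le R^2+2e^g$, we get
\begin{equation}\label{eq:L1}
\Eood[\xi|g|]\le2\,\Eood[Rg_+]=O(1).
\end{equation}

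Let $g^M$ be $g$ clipped to $[-M,M]$.
The concave function $y\mapsto Ry-e^y$ peaks at $\log R$, and $R\ge K/(T+K)\ge e^{-M}$.
Clipping can lower this function only if $R>e^M$, and then by at most $R\log R$.
Hence
\begin{equation}\label{eq:gain-clip}
\Gamma\le\Eood\big[\xi g-e^g+1\big]\le\Eood\big[\xi g^M-e^{g^M}+1\big]+\Eood\big[R\log R\;\ind{R>e^M}\big].
\end{equation}
By the moment bounds, the last term tends to zero as $M\to\infty$, uniformly in $K$.

\paragraph{Step 2: a family of test vectors.}
For $b:\{0,\dots,L\}\to[-M,M]$, define
\[
\rho_b(t,\xi,c)=\frac{e^{b(c)}}{\E[e^{b(Y)}\mid t,\xi,Y\le L]}\quad\text{if }\xi\le L\text{ and }c\le L,
\qquad\rho_b(t,\xi,c)=1\quad\text{otherwise}.
\]
The conditional expectation is under $\mathrm{Bin}(t,\xi/K)$, which is the same for ID and OOD documents.
We have $\E[\rho_b\mid t,\xi]=1$ and $e^{-2M}\le\rho_b\le e^{2M}$.
Also, $\rho_b$ is $2e^{2M}$-Lipschitz in $b$ for the supremum norm.
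Put
\[
w_a=p_a\big(\rho_b(t,Kp_a,C_a)-1\big),\qquad m=\sum_aw_a,\qquad\bv=\bw-m\bp .
\]

Constants in this step may depend on $M$ and $L$.
Given $(\bp,t)$, the vector $\bw$ is centred, its entries are $O(1/K)$, and $w_a=0$ unless $p_a\le L/K$.
Replacing a token $a$ of the context by $a'$ changes only $w_a$ and $w_{a'}$.
For a unit vector $y$, the Efron--Stein inequality therefore gives
\[
\E[\ip{y}{\bw}^2\mid\bp,t]\le O\Big(\frac t{K^2}\Big)\sum_ap_a\,y_a^2\,\ind{p_a\le L/K}=O(K^{-2}).
\]
In particular $\E[m^2\mid\bp,t]=O(1/K)$.
On typical topics, $\bv$ thus satisfies Lemma~\ref{lem:transfer} with $\omega=O(K^{-2})$ and $\nu=O(1)$.
The bound of the lemma vanishes because $B\ll DK^2$.

Since $\sum_av_a=0$, we have $\ip{\bv}{\ff}=\ip{\bw}{\bl}-m\ip{\bp}{\bl}$.
McDiarmid's inequality gives $|m|\le K^{-1/4}$ except with probability $e^{-\Omega(\sqrt K)}$, uniformly in $(\bp,t)$.
Moreover $|\ip{\bp}{\bl}|\le\log K+\KL(\bp\Vert\bs)$.
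By \eqref{eq:apriori}, both expectations of $|m\ip{\bp}{\bl}|$ are $o(1)$.

Now fix a finite $\delta$-net of the functions $b$, and apply the lemma to each of its elements.
Let $\rho=\rho_{b_t}(t,\xi,Y)$, where $b_t$ is any element of the net for each $t$.
Uniformly over these choices,
\begin{equation}\label{eq:tilt-transfer}
(\Eid-\Eood)\big[\xi(\rho-1)\ell_A\big]=\oP,
\qquad
(\Eid-\Eood)\big[\xi\rho\log\rho\big]=\oP .
\end{equation}
For the second statement, each $t$ and $b$ gives a centred average of $D$ bounded independent variables, whose mean absolute value is $O(D^{-1/2})$.

\paragraph{Step 3: the ID excess.}
Put $d=\ell_A-\log\xi$, so that $\Delta=\Eid[\xi(e^d-1-d)]$.
Use $e^d\ge\rho d+\rho-\rho\log\rho$ and $\E[\rho-1\mid t,\xi]=0$, followed by \eqref{eq:tilt-transfer} and \eqref{eq:sufficiency}:
\begin{equation}\label{eq:fenchel}
\Delta\ge\Eid\big[\xi\{(\rho-1)\ell_A-\rho\log\rho\}\big]
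=\Eood\big[\xi\{(\rho-1)g-\rho\log\rho\}\big]-\oP .
\end{equation}
Choose $b_t$ within $\delta$ of the restriction of $g^M_t$ to $\{0,\dots,L\}$.
By \eqref{eq:L1}, replacing $b_t$ by this restriction changes the right side by $O_M(\delta)$.

After this replacement, condition on $t$, on a value $\xi\le L$, and on $Y\le L$.
Both $\rho$ and $g-g^M$ are then non-decreasing functions of $g$, and $\rho$ has mean one.
Chebyshev's association inequality shows that $(\rho-1)(g-g^M)$ has non-negative mean.
We may therefore replace $g$ by $g^M$ in the lower bound.
The conditional mean of $(\rho-1)g^M-\rho\log\rho$ is exactly
\[
\log\E[e^{g^M}\mid t,\xi,Y\le L]-\E[g^M\mid t,\xi,Y\le L].
\]
For functions bounded by $M$, this Jensen gap is bounded, and it is Lipschitz in the underlying law for total variation, with constants depending only on $M$.
Removing the restrictions on $\xi$ and $Y$ thus costs $O_M(\Eood[\xi\,\ind{\max(\xi,Y)>L}])=O_M(1/L)$.
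The convergence in Appendix~\ref{app:single} now gives
\begin{equation}\label{eq:excess-final}
\Delta\ge\frac1T\sum_{t<T}\Delta_{t/K}(g_t^M)-O_M(\delta+1/L)-\oP .
\end{equation}

\paragraph{Step 4: conclusion.}
By the same convergence and $\log y\le y-1$, the first term on the right of \eqref{eq:gain-clip} is at most $T^{-1}\sum_t\Gamma_{t/K}(g^M_t)+o(1)$.
Set
\[
\phi_M(\tau)=\sup_{|g|\le M}\{\Gamma_\tau(g)-\lambda\Delta_\tau(g)\}.
\]
The expression in braces is continuous in $\tau$, uniformly over $|g|\le M$.
Hence $T^{-1}\sum_t\phi_M(t/K)$ converges to $\kappa^{-1}\int_0^\kappa\phi_M\le\Phi(\lambda)$.
Combining \eqref{eq:gain-clip} with \eqref{eq:excess-final} and taking the limits in the stated order gives $\Gamma-\lambda\Delta\le\Phi(\lambda)+\oP$. \qed

\section{Models that attain the bounds}\label{app:construct}

This appendix proves Theorem~\ref{thm:main}(ii)--(iii) and Proposition~\ref{prop:gate}.
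Topics are retrieved through high powers of overlaps, as in dense associative memories \citep{krotov}.

\paragraph{Topic detectors.}
For $i\le K/2$, let $\chi_z(i)$ be the sign of $p_z(2i-1)-p_z(2i)$.
These signs are independent and uniform, by exchangeability within topics and independence between them.
For the histogram network, define
\[
y_z=\ip{w_z}{x}=K^{-1/2}\sum_{i\le K/2}\chi_z(i)\,(x_{2i,0}-x_{2i-1,0}).
\]
For the pooling network, replace the bracket by $x_{2i-1}-x_{2i}$.
In both cases $\|w_z\|\le1$.

On a context from topic $z$ with $t/K\to\tau$, the law of large numbers gives $y_z\to\mu(\tau)$.
For the two networks, respectively,
\[
\mu(\tau)=\tfrac12\,\E\big|e^{-\tau\xi}-e^{-\tau\xi'}\big|
\qquad\text{and}\qquad
\mu(\tau)=\frac{\tau}{2\sqrt{1+\tau+\tau^2}},
\]
where $\xi'$ is an independent copy of $\xi$.
Both limits are positive for $\tau>0$.

On a context independent of topic $z$, Hoeffding's inequality gives $|y_z|\le\log K/\sqrt K$ outside a negligible event.
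The same bound holds for $|\ip{w_z}{w_{z'}}|$ when $z\ne z'$.
Fix an even integer $J>2\alpha$, so that $D(\log K/\sqrt K)^J\to0$.
Outside a negligible event, expanding the square gives
\begin{equation}\label{eq:orth}
\Big\|\sum_zc_z\,w_z^{\otimes j}\Big\|^2\le2D\max_zc_z^2\qquad\text{for all }j\ge J\text{ and all }(c_z).
\end{equation}

For a function $F(\tau,\xi,c)$, define its gain by
\[
\mathcal G(F)=\frac1\kappa\int_0^\kappa\Big(\E_\tau[\xi F(\tau,\xi,Y)]-\log\E_\tau e^{F(\tau,\xi,Y)}\Big)d\tau .
\]

\begin{lemma}\label{lem:construct}
Let $g(\tau,c)$ and $h(\tau,\xi)$ be bounded and continuous, with $g=0$ for $c$ above some $L$.
Let $\iota\in\{0,1\}$ and $\delta>0$.
The histogram network has a readout, depending on the dictionary, for which $\Gamma$ and $\Delta$ converge in mean to constants within $\delta$ of
\[
\mathcal G(g)\qquad\text{and}\qquad\Delta_0-\mathcal G\big((1-\iota)g+h\big),
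\]
respectively.
Its logits are polynomially bounded, and are $O(1)$ outside negligible events.
Its squared norm, both in mean and outside a negligible event, is $O(K^2)$ if $h=0$ and $\iota=0$, is $O(DK)$ if $\iota=0$, and is $O(DK^2)$ in general.
If $g=0$ and $h$ does not depend on $\tau$, the same holds for the pooling network.
\end{lemma}

\begin{proof}
The fraction $\pi$ of tokens absent from the context is a linear form of norm one in the histogram input.
It converges to $1/(1+\tau)$.
Regard $g$ and $h$ as continuous functions of $\pi\in[0,1]$ through $\tau=\min(1/\pi-1,\kappa)$.
Let $\tilde g$ and $\tilde h$ be their Bernstein polynomials of degree $n$ in $\pi$.
These obey the same bounds as $g$ and $h$, and converge to them pointwise as $n\to\infty$.
Put $q(y)=1-(1-y^J)^n$ and
\begin{equation}\label{eq:construction}
f_a=\tilde g(\pi,C_a)+\sum_zq(y_z)\big[\tilde h(\pi,Kp_z(a))-\iota\,\tilde g(\pi,C_a)\big].
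\end{equation}

A function $\ip{U}{x^{\otimes j}}$ is represented by a readout row of norm $k_j^{-1/2}\|U\|$.
Each indicator $\ind{C_a=c}$ is a linear form of norm $\sqrt K$, and every monomial of $q$ has degree at least $J$.
Expand \eqref{eq:construction} at fixed $n$ and use \eqref{eq:orth}.
Its three terms have squared row norms $O(K)$, $O(D)$ and $O(DK)$.
Summing over the $K$ rows gives the stated bounds, since $D\ge K$.
On the exceptional event, norms and logits remain polynomially bounded.

On $[-1,1]$ we have $0\le q(y)\le\min(1,ny^J)$.
So the topics other than that of the context contribute $o(1)$ to all logits, outside a negligible event.
Uniformly in $a$, the logits are then asymptotic to $\tilde g$ on a new topic, and to $\tilde g+q(\mu(\tau))(\tilde h-\iota\tilde g)$ on a known one, evaluated at $\pi=1/(1+\tau)$.
Apply the law of large numbers to
\[
\ip{\bp}{\bl}=\frac1K\sum_aKp_af_a-\log\Big(\frac1K\sum_ae^{f_a}\Big)
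\]
and to $\KL(\bp\Vert\bu)$, then average over positions.
This gives convergence in mean of $\Gamma$ and $\Delta$.
As $n\to\infty$, we have $q(\mu(\tau))\to1$ for $\tau>0$, and dominated convergence gives the claimed values.
If $g=0$ and $h$ does not depend on $\tau$, then \eqref{eq:construction} involves only the forms $y_z$, so it is also available to the pooling network.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(ii).}
In each regime the budget eventually exceeds any fixed multiple of the required scale.
It therefore suffices to approach $V(\lambda)$ by fixed choices in Lemma~\ref{lem:construct}.
Let $h_M(\xi)$ be $\log\xi$ clipped to $[-M,M]$, and let $g_L(c)=\log(1+c)\ind{c\le L}$.
Then $\mathcal G(h_M)\to\Delta_0$ as $M\to\infty$, and $\mathcal G(g_L)\to G$ as $L\to\infty$.

In regime 1, take $W=0$.
In regime 2, take $(g,h,\iota)=(g_L,0,0)$.
In regime 4, take $(g_L,h_M,1)$.

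In regime 3, monotone convergence gives $\kappa^{-1}\int_0^\kappa\phi_M\to\Phi(\lambda)$.
By the uniform continuity noted in Step 4, each of these integrals is approached by a bounded $g(\tau,c)$ that is a step function of $\tau$.
Dominated convergence lets us make $g$ continuous in $\tau$ and finitely supported in $c$.
Take $\iota=0$ and $h=h_{M'}(\xi)-\log\E_\tau[e^{g(\tau,Y)}\mid\xi]$.
As $M'\to\infty$, the excess $\Delta_0-\mathcal G(g+h)$ tends to $\kappa^{-1}\int_0^\kappa\Delta_\tau(g(\tau,\cdot))\,d\tau$, as required. \qed

\paragraph{Proof of Theorem~\ref{thm:main}(iii).}
For the upper bound, apply Proposition~\ref{prop:finite} to the histogram network with $B=DK^{3/2}$, and use part (ii).
For the lower bound, take $g(c)=-\beta\ind{c=0}$.
Hoeffding's lemma gives $\Gamma_\tau(g)\ge\beta\tau/(1+\tau)^2-\beta^2/8$ and $\Delta_\tau(g)\le\beta^2/8$.
Integrate over $\tau$ and optimise $\beta$. \qed

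\paragraph{Proof of Proposition~\ref{prop:gate}.}
Lemma~\ref{lem:construct} provides two readouts of squared norm $O(DK)$ for the histogram features $\psi$.
With probability tending to one, the first has $\Gamma\ge G-\delta/2$ and the second has $\Delta\le\delta/2$.
Fix $\mu_0>0$, let $n'=\lceil4\mu_0^{-2}\log D\rceil$, and define
\[
\mathrm{gate}(X)=\mathbf 1\Big\{\max_z\frac1{n'}\sum_{i\le n'}\chi_z(i)\big(\ind{C_{2i}=0}-\ind{C_{2i-1}=0}\big)\ge\mu_0\Big\}.
\]
The gate is specified by $Dn'$ signs.
Let $\Psi$ consist of the maps $\psi\otimes\mathbf e_{\mathrm{gate}}$ for all possible signs, so that $I\le Dn'\log2$.
Use the first readout when the gate is zero and the second when it is one.

On a new topic, the gate opens with probability at most $De^{-n'\mu_0^2/2}\le1/D$, averaged over the dictionary.
On topic $z$, the $z$-th statistic converges to $2\mu(\tau)$.
The gate thus opens with probability tending to one wherever $2\mu(\tau)>\mu_0$.
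The remaining fraction of positions tends to zero with $\mu_0$.
Outside negligible events, both readouts have logits bounded independently of $\mu_0$.
A small enough $\mu_0$ therefore gives the claimed losses, with $\sigma=O(1)$. \qed

\section{Gradient descent}\label{app:sgd}

This appendix proves Theorem~\ref{thm:sgd}.
We may assume $\eta\le1$.

\paragraph{Two standard estimates.}
Up to a constant, the population objective is the convex function $\mathcal R=(1-\varepsilon)\Delta-\varepsilon\Gamma$.
Stochastic gradients have squared norm at most $2$.
For any $W^\circ$ depending only on the dictionary, conditioning on the dictionary and the past gives
\[
\E\|W_{i+1}-W^\circ\|^2\le\|W_i-W^\circ\|^2-2\eta\big(\mathcal R(W_i)-\mathcal R(W^\circ)\big)+2\eta^2 .
\]
Summing over $i$ and using convexity yields
\begin{equation}\label{eq:sgd}
\overline{\mathcal R(\widehat W)}\le\overline{\mathcal R(W^\circ)}+\frac{\overline{\|W^\circ\|^2}}{2B}+\eta,
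\qquad
\overline{\|\widehat W\|^2}\le4B .
\end{equation}
For the second estimate, take $W^\circ=0$ and note that $\overline{\mathcal R(0)-\mathcal R(W_i)}\le\log2$ by \eqref{eq:bayes}.
Choose $B'\gg B$ in the same regime as $B$.
Then $\|\widehat W\|^2\le B'$ with probability tending to one, so all the bounds of Appendix~\ref{app:upper} apply to $\widehat W$.

\paragraph{Proof of (i).}
Put $U=\Gamma-\lambda\Delta=-\mathcal R/\varepsilon$.
Using the models of Appendix~\ref{app:construct} in \eqref{eq:sgd} gives $\liminf\overline U\ge V(\lambda)$.
On the other hand, $U\le V(\lambda)+\oP$ and $U\le\log2$.
The positive part of $U-V(\lambda)$ thus vanishes in mean, and hence so does $|U-V(\lambda)|$.

The separate limits in regimes 1 and 2 follow from \eqref{eq:sep1} and \eqref{eq:sep2}.
In regime 4 they follow from $\Gamma\le G+o(1)$ and $\Delta\ge0$.
In regime 3, we have $U\ge-\oP$.
Theorem~\ref{thm:main} at $\lambda/2>\kappa$ then gives
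\[
\Gamma=2\big(\Gamma-\tfrac\lambda2\Delta\big)-U\le2\Phi(\lambda/2)+\oP\le\frac{2\kappa}\lambda+\oP .
\]
The bound on $\Delta=(\Gamma-U)/\lambda$ follows. \qed

\paragraph{Proof of (ii).}
Suppose first that $DK\ll B\ll DK^2$.
Use Lemma~\ref{lem:construct} with $(g,h,\iota)=(0,h_M,0)$ in \eqref{eq:sgd}.
For either network this gives $\overline\Delta\to0$, and \eqref{eq:forget} gives $\Gamma\le\oP$.

Now let $K^2\ll B\ll D$.
We apply the stability argument of \citet{hardt} to whole topics.
Each sample loss is convex, $1$-smooth and $\sqrt2$-Lipschitz in $W$, so a gradient step is non-expansive.
Replace one topic by an independent copy, and couple the two runs so that their samples differ only when that topic is selected.
This happens at $S/D$ steps on average, and each such step increases the distance between the runs by at most $2\sqrt2\,\eta$.
The original topic is new to the modified run.
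The mean ID and OOD losses therefore differ by at most $4B/D$, which means that
\[
\overline\Gamma\ge\Eood\KL(\bp\Vert\bu)-\overline\Delta-4B/D .
\]
If $W^\circ$ does not depend on the dictionary, then $\overline{\Delta(W^\circ\psi)}=\Eood\KL(\bp\Vert\bu)-\Gamma(W^\circ\psi)$.
When also $\|W^\circ\|^2=O(K^2)$, estimate \eqref{eq:sgd} gives
\[
\overline\Gamma\ge\Gamma(W^\circ\psi)-o(1).
\]

For the histogram network, the models with $(g,h,\iota)=(g_L,0,0)$ do not depend on the dictionary.
They give $\liminf\overline\Gamma\ge G$, and \eqref{eq:limits}--\eqref{eq:bayes} give the reverse bound.

For the pooling network, take $f_a=\beta\sqrt K\,x_a$, which has $\|W^\circ\|^2=\beta^2K^2/k_1$.
These logits sum to zero and satisfy $|f_a|\le\beta|C_a-t/K|$.
The factorial moments in Appendix~\ref{app:single} bound a small exponential moment of $C_a$ uniformly in $K$.
Hence $\Eood\log(K^{-1}\sum_ae^{f_a})=O(\beta^2)$ for small $\beta$.
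Using $\br-\bu=(C-t\bu)/(t+K)$ and the law of large numbers,
\[
\liminf\Gamma(W^\circ\psi)\ge\frac\beta\kappa\int_0^\kappa\frac{\tau\,d\tau}{\sqrt{1+\tau+\tau^2}}-O(\beta^2).
\]
This is positive for a small fixed $\beta>0$. \qed

\end{document}
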